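\documentclass[a4paper,amsmath,amssymb,aps,twocolumn]{revtex4-2}
\usepackage{amsthm}
\usepackage[colorlinks=true,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}

\DeclareMathOperator{\tr}{tr}
\newcommand{\SWAP}{\mathrm{SWAP}}
\newcommand{\cut}{\hat{\lambda}_\eta}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}

\begin{document}

\title{Identification of the spectral cutoff by measuring an average of swaps: an elementary proof with application to entropy estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The cost of estimating nonlinear properties of a quantum state depends on the threshold below which its eigenvalues can be ignored.
Kato \textit{et al.}\ proved that a threshold $\cut$ discarding weight at most $\eta$ can be identified from $\tO(\cut^{-2}\eta^{-2})$ copies of an unknown state, with $\tO(\cut^{-2})$ copies per circuit.
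Their proof combines a Fourier approximation of the step function, randomized Hadamard tests, and virtual density matrix exponentiation.
In this work, we prove the theorem without any of these tools.
The algorithm measures the average of the swaps between one copy and the other copies, and counts the small outcomes.
Its analysis consists of a moment estimate, a dimension count, and the Chernoff bound.
All guarantees of the theorem are retained, and the total cost improves to $\tO(\cut^{-2}\eta^{-1})$.
The same observable gives a short proof of the cutoff-dependent copy complexity of von Neumann entropy estimation.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background}

Entropies and many other properties of a density matrix $\rho$ have the form $\tr[f(\rho)\rho]$ with $f$ singular at the origin.
Small eigenvalues therefore dominate the cost of estimating them, for example through the polynomial degree in quantum singular value transformation (QSVT)~\cite{gilyen}.
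One would like to discard these eigenvalues when their total weight is small, but a safe threshold depends on the unknown state.

Kato, Tanji, Harada, Wada, Ito, and Yamamoto~\cite{kato} showed that the threshold can be learned from copies of $\rho$.
Their main theorem~\cite[Theorem~3]{kato} finds a cutoff $\cut$ that discards weight at most $\eta$, and that is at least a quarter of any threshold in $(0,1]$ discarding weight at most $\eta/2$.
It requires no prior information on the spectrum, and its cost is governed by the cutoff that it finds.

The proof in Ref.~\cite{kato} treats $\rho$ as a Hamiltonian and has three layers.
First, the step function is approximated by a Fourier series, with bounds on its degree and on the $\ell_1$ norm of its coefficients imported from Refs.~\cite{lin,wan}.
Second, the series is evaluated on a grid by importance sampling of Hadamard tests for $e^{-ij\rho}$.
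Third, these evolutions are simulated by the virtual density matrix exponentiation (DME) of Ref.~\cite{wada}, whose bias and rescaling are propagated through the estimator.

\subsection{Summary of the work}

We replace the three layers by one measurement. On $n+1$ copies of $\rho$, labeled $0,\dots,n$, we measure
\begin{equation}\label{eq:X}
X=\frac1n\sum_{j=1}^n \SWAP_{0j}.
\end{equation}
Up to a shift of order $n^{-1/2}$, the outcome is distributed like an eigenvalue of $\rho$ drawn with probability equal to itself.
The reason is that each swap, averaged over copy $j$, acts as $\rho$ on copy $0$.
Finding a cutoff thus becomes the classical problem of locating a quantile from samples.

The full proof is in Section~\ref{sec:search}. It uses only linear algebra, Markov's inequality, and the Chernoff bound for coin tosses.
Because the discarded weight now appears as the probability of an event, it can be tested with $\tO(\eta^{-1})$ shots, which saves a factor of $\eta^{-1}$.

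\subsection{Relation to prior works}

The theorem is due to Ref.~\cite{kato}, and we know of no proof other than the one given there.
We keep its outer loop, which halves a trial cutoff until a test succeeds, together with the reason that this loop terminates.
We also keep the form of the two-sided guarantee for an approximate distribution function, which comes from Refs.~\cite{lin,wan}.

The operator $nX$ is a Jucys--Murphy element~\cite{jucys,murphy}, and its large-$n$ behavior is well studied in the representation theory of the infinite symmetric group~\cite{biane,okounkov,gohm}.
The work closest to our argument is that of Campbell, K\"ostler, and Nica~\cite{campbell}.
In the language of characters, they prove a law of large numbers for $X$ with its exact mean-square error.
They also derive a central limit theorem from the fact that a product of centered transpositions has zero mean if some index occurs only once.
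Our Lemma~\ref{lem:moment} uses the same centering and the same cancellation, followed by the usual count of the remaining terms.
The partial-trace identity behind it also underlies DME~\cite{lloyd}.
Lemma~\ref{lem:union} is a form of Weyl's eigenvalue inequality, familiar for traces on operator algebras~\cite{fack}.
Both lemmas are proved here. Our contribution is to combine them into a finite-copy measurement that solves the cutoff problem.

Permutation observables and centering are also used in the recent optimal algorithms for spectrum estimation~\cite{bakshi} and entropy estimation~\cite{chen}.
Those works rely on polynomial approximation and determine the worst-case cost in terms of the dimension. We do not improve on their bounds.

\section{Preliminary}

\subsection{Problem setup}

We are given identical copies of an unknown $N$-dimensional state $\rho$.
Its eigenvalues are $p_1,\dots,p_N$, its rank is $r$, and its smallest non-zero eigenvalue is $\lambda_{\min}$.
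As in Ref.~\cite[Theorem~3]{kato}, we count two resources: the copies entering a single circuit, and the copies used in total.
Logarithms are natural. The notation $\tO$ suppresses logarithmic factors, except those in the failure probability $\vartheta$.

\subsection{Measurements and concentration}

On registers $0,\dots,n$, let $\omega=\rho^{\otimes(n+1)}$ and $\langle A\rangle=\tr[\omega A]$.
For Hermitian $A$, we write $\Pr[A>a]$ for the probability that measuring $A$ in the state $\omega$ gives an outcome above $a$, and similarly for other events.
Let $\rho_i$ denote the operator that acts as $\rho$ on register $i$ and as the identity elsewhere.
Both $X$ and $\rho_0$ commute with $\omega$.

We use the Chernoff bound~\cite{mitzenmacher} in the following form.
If $\hat q$ is the average of $m$ independent Bernoulli variables of mean $q$, and $u,\gamma\in(0,1)$, then
\begin{align}
q\ge u&\ \Rightarrow\ \Pr[\hat q\le(1-\gamma)u]\le e^{-\gamma^2um/2},\label{eq:ch-low}\\
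q\le u&\ \Rightarrow\ \Pr[\hat q\ge(1+\gamma)u]\le e^{-\gamma^2um/3}.\label{eq:ch-up}
\end{align}

\section{Results overview}

\subsection{$(\eta,C)$-spectral cutoff}

We follow the terminology of Ref.~\cite{kato}. The cumulative distribution function (CDF) of $\rho$ is
\begin{equation}\label{eq:C}
C(x)=\sum_{i:\,p_i\le x}p_i=\Pr[\rho_0\le x].
\end{equation}
A \textit{certified} $(\eta,C)$-spectral cutoff is a number $\cut>0$ with $C(\cut)\le\eta$. The \textit{boundary} cutoff is
\begin{equation}
\lambda_\eta=\sup\{x\in(0,1]:C(x)\le\eta\}.
\end{equation}
Since $C(x)=0$ for $x<\lambda_{\min}$ and $C(x)\le rx$ for $x\ge0$,
\begin{equation}\label{eq:worst}
\lambda_\eta\ge\max\{\lambda_{\min},\eta/r\}>0.
\end{equation}

\subsection{Two-stage framework}

The framework of Ref.~\cite{kato} first identifies a certified cutoff (Stage~1) and then estimates a property truncated at that cutoff (Stage~2).
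The main theorem concerns Stage~1 and is proved as Theorem~\ref{thm:search}. Table~\ref{tab} compares the guarantees.
The output has the same properties as in Ref.~\cite{kato}, so it can be passed to the QSVT estimator used there.
For von Neumann entropy, Lemma~\ref{lem:vn} also gives a direct Stage~2.

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|ccc}\hline\hline
 & ~Per circuit~ & ~Total~ & ~Lower bound on $\cut$\\ \hline
Ref.~\cite{kato} & $\cut^{-2}$ & $\cut^{-2}\eta^{-2}$ & $\lambda_{\eta/2}/4$\\
This work & $\cut^{-2}$ & $\cut^{-2}\eta^{-1}$ & $\lambda_{\eta/2}/4$\\ \hline\hline
\end{tabular}
\caption{Copy requirements of Stage~1, up to logarithmic factors, and the guaranteed size of the cutoff.}
\label{tab}
\end{table}

\section{Identification algorithm for the spectral cutoff}\label{sec:search}

\subsection{Approximate CDF construction}

By Eq.~\eqref{eq:C}, we would like to measure the unknown observable $\rho_0$.
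We first show that the known observable $X$ is close to it.

\begin{lemma}[Moment bound]\label{lem:moment}
For integers $1\le k\le n$,
\begin{equation}
\big\langle (X-\rho_0)^{2k}\big\rangle\le(4ek/n)^k.
\end{equation}
\end{lemma}

\begin{proof}
Put $Y_j=\SWAP_{0j}-\rho_0$, so that $\|Y_j\|\le2$ and
\begin{equation}
\big\langle (X-\rho_0)^{2k}\big\rangle
=\frac1{n^{2k}}\sum_{j_1,\dots,j_{2k}=1}^n\langle Y_{j_1}\cdots Y_{j_{2k}}\rangle .
\end{equation}
The formula $\SWAP=\sum_{a,b}|a\rangle\langle b|\otimes|b\rangle\langle a|$ gives $\tr_j[\rho_j\SWAP_{0j}]=\rho_0$, that is, $\tr_j[\rho_jY_j]=0$.
If an index $j$ occurs exactly once in a product, no other factor acts on register $j$, and tracing out that register shows that the term is zero.

Each remaining term has at most $k$ distinct indices.
There are at most $\binom nk k^{2k}\le(enk)^k$ such terms, and each has modulus at most $4^k$.
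\end{proof}

In general $X$ and $\rho_0$ do not commute, so they cannot be measured jointly.
The ordinary union bound nevertheless holds for them, because both commute with the state.

\begin{lemma}[Union bound]\label{lem:union}
If Hermitian operators $A$ and $B$ commute with $\omega$, then for all real $a$ and $b$,
\begin{equation}
\Pr[A+B>a+b]\le\Pr[A>a]+\Pr[B>b].
\end{equation}
\end{lemma}

\begin{proof}
Let $V$ be an eigenspace of $\omega$, with eigenvalue $w$. It is invariant under $A$ and $B$.
Write $V_{A>a}$ for the span of the eigenvectors of $A$ in $V$ with eigenvalue above $a$, and similarly for other conditions.
Every unit vector $v\in V_{A\le a}\cap V_{B\le b}$ satisfies $\langle v|A+B|v\rangle\le a+b$, so this intersection meets $V_{A+B>a+b}$ only in zero.
Its codimension in $V$ is at most $\dim V_{A>a}+\dim V_{B>b}$. Hence
\begin{equation}
\dim V_{A+B>a+b}\le\dim V_{A>a}+\dim V_{B>b}.
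\end{equation}
Multiply by $w$ and sum over the eigenspaces $V$.
\end{proof}

\begin{lemma}[Approximate CDF]\label{lem:cdf}
Let $\delta\in(0,1]$, let $k\ge1$ be an integer, and let $n\ge30k/\delta^2$. For every real $x$,
\begin{equation}\label{eq:cdf}
C(x-\delta)-e^{-k}\le\Pr[X\le x]\le C(x+\delta)+e^{-k}.
\end{equation}
\end{lemma}

\begin{proof}
Put $Y=X-\rho_0$. Markov's inequality, Lemma~\ref{lem:moment}, and $4e^2<30$ give
\begin{equation}
\Pr[\,|Y|>\delta\,]\le\Big(\frac{4ek}{n\delta^2}\Big)^k\le e^{-k}.
\end{equation}
Applying Lemma~\ref{lem:union} to $X=\rho_0+Y$ and to $\rho_0=X+(-Y)$, we obtain
\begin{align*}
\Pr[X>x]&\le\Pr[\rho_0>x-\delta]+e^{-k},\\
\Pr[\rho_0>x+\delta]&\le\Pr[X>x]+e^{-k}.
\end{align*}
Taking complements yields Eq.~\eqref{eq:cdf}.
\end{proof}

\subsection{Iterative search algorithm}

The search halves a trial cutoff until few outcomes of $X$ fall near or below it.

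\begin{alg}[Cutoff search by averaged swaps]\label{alg}
Given $\eta,\vartheta\in(0,1)$, set $k=\lceil\log(8/\eta)\rceil$. For $l=1,2,\dots$, do the following.
\begin{enumerate}
\item Set $t_l=2^{-l}$, $n_l=120k/t_l^2$, and $m_l=\lceil120\,\eta^{-1}\log(2^l/\vartheta)\rceil$.
\item Measure $X$, with $n=n_l$, on each of $m_l$ fresh batches of $n_l+1$ copies.
\item Let $\hat q_l$ be the fraction of outcomes that are at most $3t_l/2$. If $\hat q_l\le3\eta/4$, stop and return $\cut=t_l$.
\end{enumerate}
\end{alg}

\begin{thm}[Spectral cutoff search for sample access]\label{thm:search}
Let $\rho$ be any state and let $\eta,\vartheta\in(0,1)$.
With probability at least $1-\vartheta$, Algorithm~\ref{alg} returns $\cut$ such that $C(\cut)\le\eta$ and
\begin{equation}\label{eq:main}
\cut\ge\frac{\lambda_{\eta/2}}4\ge\max\Big\{\frac{\lambda_{\min}}4,\frac{\eta}{8r}\Big\}.
\end{equation}
A run that returns $\cut$ uses $\cO(\cut^{-2}\log(2/\eta))$ copies of $\rho$ in each circuit, and
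\begin{equation}\label{eq:cost}
\cO\bigg(\frac1{\cut^{2}\,\eta}\,\log\frac2\eta\,\log\frac1{\cut\vartheta}\bigg)
\end{equation}
copies in total.
\end{thm}

\begin{proof}
Let $q_l=\Pr[X\le3t_l/2]$ with $n=n_l$. Lemma~\ref{lem:cdf} with $\delta=t_l/2$ gives
\begin{equation}
C(t_l)-\eta/8\le q_l\le C(2t_l)+\eta/8 .
\end{equation}
Say that round $l$ errs if it stops although $C(t_l)>\eta$, or if it continues although $C(2t_l)\le\eta/2$.
These two conditions on $C$ are mutually exclusive.
Under the first, $q_l\ge7\eta/8$, and we apply Eq.~\eqref{eq:ch-low} with $u=7\eta/8$ and $\gamma=1/7$.
Under the second, $q_l\le5\eta/8$, and we apply Eq.~\eqref{eq:ch-up} with $u=5\eta/8$ and $\gamma=1/5$.
In both cases the round errs with probability at most $e^{-\eta m_l/120}\le2^{-l}\vartheta$.
Thus, with probability at least $1-\vartheta$, no round errs. Assume this event.

Any returned value then satisfies $C(\cut)\le\eta$.
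Let $l_*$ be the first round with $2t_{l_*}<\lambda_{\eta/2}$, which exists by Eq.~\eqref{eq:worst}.
Since $C$ is nondecreasing, $C(2t_{l_*})\le\eta/2$, so the algorithm stops in round $l_*$ at the latest.
We have $l_*\ge2$ because $2t_1=1\ge\lambda_{\eta/2}$. By minimality of $l_*$,
\begin{equation}
4\cut\ge4t_{l_*}=2t_{l_*-1}\ge\lambda_{\eta/2}.
\end{equation}
Together with Eq.~\eqref{eq:worst}, this proves Eq.~\eqref{eq:main}.

If the last round is $L$, then $\cut=2^{-L}$ and each circuit uses at most $n_L+1$ copies.
Since $m_l$ is nondecreasing and $n_l$ grows geometrically, the total is $\sum_{l\le L}m_l(n_l+1)=\cO(m_Ln_L)$, which is Eq.~\eqref{eq:cost}.
\end{proof}

Theorem~\ref{thm:search} contains every assertion of Ref.~\cite[Theorem~3]{kato}, with the same constants in Eq.~\eqref{eq:main} and with $\eta^{-1}$ in place of $\eta^{-2}$ in the total cost.

Although the theorem counts only copies, we remark that the measurement also has efficient circuits.
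The operator $X$ is a known average of $n$ swaps, and $nX$ has integer eigenvalues~\cite{jucys,murphy}.
Hamiltonian simulation~\cite{gilyen} and phase estimation therefore sample its outcome within total variation distance $\zeta$, using $\mathrm{poly}(n,\log N,\log(1/\zeta))$ gates and no further copies.
Such a circuit holds its $n+1$ copies simultaneously.

\section{Estimation for nonlinear properties: application to von Neumann entropy}

This section is not needed for Theorem~\ref{thm:search}.
It shows that Lemma~\ref{lem:moment} also gives Stage~2 for $S(\rho)=-\tr[\rho\log\rho]$, without polynomial approximation.
The truncation estimate below follows Ref.~\cite{kato}, and Eq.~\eqref{eq:lip} is the standard Lipschitz inequality for the Hilbert--Schmidt norm~\cite{kittaneh}.

\begin{lemma}[von Neumann entropy estimation]\label{lem:vn}
Let $\varepsilon\in(0,1]$ and $\vartheta\in(0,1)$, and let $\eta\in(0,1/e]$ satisfy $\eta\log(N/\eta)\le\varepsilon/2$.
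Given a certified $(\eta,C)$-spectral cutoff $\cut\le1$, one can estimate $S(\rho)$ within $\varepsilon$, with probability at least $1-\vartheta$, from $\cO(\cut^{-2}\varepsilon^{-2}\log(2/\vartheta))$ copies.
\end{lemma}

\begin{proof}
The function $f(x)=-\log\max\{x,\cut\}$ is $K$-Lipschitz on $\mathbb R$ with $K=1/\cut$.
Put $s=\tr[f(\rho)\rho]$ and $c=C(\cut)\le\eta$. By Jensen's inequality,
\begin{equation}
0\le S(\rho)-s\le\sum_{0<p_i\le\cut}p_i\log\frac1{p_i}\le c\log\frac Nc\le\frac\varepsilon2,
\end{equation}
where the last step holds because $x\log(N/x)$, read as zero at $x=0$, increases on $[0,1/e]$.

To estimate $s$, we let each copy play the role of copy $0$. Define $X_i=\frac1n\sum_{j\ne i}\SWAP_{ij}$ and
\begin{equation}
T=\frac1{n+1}\sum_{i=0}^nf(X_i),\qquad T'=\frac1{n+1}\sum_{i=0}^nf(\rho_i).
\end{equation}
We measure the known observable $T$. Its root-mean-square error is $\|T-s\|_\omega$, where $\|A\|_\omega=\langle A^\dagger A\rangle^{1/2}$ is a seminorm.

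For Hermitian $A$ and $B$ with orthonormal eigenbases $(u_\mu)$ and $(v_\nu)$ and eigenvalues $(a_\mu)$ and $(b_\nu)$,
\begin{align}
\tr\big[(f(A)-f(B))^2\big]&=\sum_{\mu,\nu}\big(f(a_\mu)-f(b_\nu)\big)^2|\langle u_\mu|v_\nu\rangle|^2\notag\\
&\le K^2\tr\big[(A-B)^2\big].\label{eq:lip}
\end{align}
Apply this to $X_i$ and $\rho_i$ on each eigenspace of $\omega$. By symmetry and Lemma~\ref{lem:moment} with $k=1$,
\begin{equation}
\|f(X_i)-f(\rho_i)\|_\omega\le K\|X_i-\rho_i\|_\omega\le4K/\sqrt n .
\end{equation}
Hence $\|T-T'\|_\omega\le4K/\sqrt n$.
The outcome of $T'$ is an average of $n+1$ independent variables, each of mean $s$ and range at most $K$, so $\|T'-s\|_\omega\le K/\sqrt n$.
With $n=\lceil400K^2/\varepsilon^2\rceil$ we obtain $\|T-s\|_\omega\le\varepsilon/4$.
The outcome of $T$ is then within $\varepsilon/2$ of $s$ with probability at least $3/4$.
Taking the median of $\cO(\log(2/\vartheta))$ repetitions completes the proof.
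\end{proof}

Ref.~\cite{kato} chooses $\eta\le1/e$ with $\eta\log(N/\eta)=\varepsilon/48$, so that $\eta^{-1}=\cO(\varepsilon^{-1}\log(2N/\varepsilon))$.
With this choice, Theorem~\ref{thm:search} and Lemma~\ref{lem:vn}, each run with failure probability $\vartheta/2$, use $\tO(\cut^{-2}\varepsilon^{-2}\log(2/\vartheta))$ copies in total.
This recovers the statement of Ref.~\cite[Lemma~4]{kato}.
Our Stage~2 measures $\cO(\cut^{-2}\varepsilon^{-2})$ copies jointly, whereas the QSVT estimator of Ref.~\cite{kato} needs only $\tO(\cut^{-2})$ per circuit.

\section{Conclusion}

We have proved the spectral cutoff theorem of Ref.~\cite{kato} by measuring an average of swaps.
Two facts carry the argument: a swap averaged over one copy equals $\rho$, and swaps commute with $\rho^{\otimes(n+1)}$.
They replace the Fourier approximation and the simulation of time evolution, and they lower the total copy requirement by a factor of $\eta^{-1}$, up to logarithms.

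Both facts are specific to the spectrum of the sampled state itself.
The argument does not address the separate problem in which the spectrum belongs to a Hamiltonian accessed through its evolution~\cite[Lemma~2]{kato}.
We leave open whether the total cost in Eq.~\eqref{eq:cost} can be reduced further while keeping $\tO(\cut^{-2})$ copies per circuit.

\end{document}
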